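# A Family of Möbius-Invariant Filtered Complexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to infer the homology of an unknown compact space from $N$ sample points when the density, scale, and local dimension are unknown and vary from place to place. We define Čech and Vietoris–Rips complexes from order statistics of the cross-ratios of the points. They use only the pairwise distances and one integer $k$, and they are exactly invariant under Möbius transformations. We prove that they recover the homology of any linearly locally contractible space, under a condition on the sampling measure that admits all nonatomic doubling measures as well as mixtures of different dimensions. For these measures, the true classes persist over a range of levels that grows like a power of $N/k$, and every other bar in that range has bounded death-to-birth ratio. Recovery survives noise, adversarial outliers, and quasi-Möbius deformations. For doubling measures in which every feature carries mass at least $\rho$, we need $O(\rho^{-1}\log\rho^{-1})$ points and tolerate a fraction $\Omega(\rho)$ of outliers. Both orders are optimal. Finally, we show that a homeomorphism of a sphere of dimension at least two distorts all barcodes by a controlled amount if and only if it is quasiconformal.

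## 1 Introduction

A data set is often modeled as a finite sample from a compact space $M$, and a basic task of topological data analysis is to read the homology of $M$ from the sample. The usual method grows balls of a common radius around the points. Its guarantees involve a length, such as the reach [18] or the weak feature size [8], and the sample must be finer than that length everywhere. This fits a topological question poorly. Suppose that half of the points lie on a circle of radius $1$ and half lie on a distant circle of radius $10^6$. The circles are sampled equally well, but unless there are millions of points, the small loop is filled before the large loop appears.

Hickok [14] proposed that what should matter is *resolution*, the amount of data on each feature. Given a Riemannian manifold $(M,g)$ with a smooth density $f$, she built complexes in a multiple of the metric $f^{2/\dim M}g$. She proved that they are conformally invariant and that the Čech version recovers $M$ over a growing range of levels. Both theorems concern complexes that are built from the true $M$, $g$, and $f$. Her computable approximation needs the dimension and a kernel density estimate. It is not scale-invariant, and it is not shown to converge. She closes by asking for guarantees on spaces of varying dimension and for invariance under a wider class of maps.

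The second request needs interpretation. For $m\ge2$, diffeomorphisms of $\mathbb R^m$ carry any $N$ points to any other $N$ points, and so do conformal maps between embedded circles. A construction that sees only the points and is exactly invariant under either class is therefore constant. One can still ask for exact invariance under the conformal group of the ambient space and for controlled distortion beyond it. We obtain both, together with the guarantees on spaces of varying dimension.

### 1.1 Contributions

We define filtered complexes that are computed from the distance matrix alone, with no estimate of dimension or density. They have three properties.

1. **Convergence.** They recover the homology of a linearly locally contractible space $M$, and the homotopy classes of maps into it (Theorem 2). The space can be singular, fractal, or of varying dimension. The bound is nonasymptotic, involves no length and no ambient dimension, and allows an adversary to perturb every point and replace $k/4$ of them.
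2. **Invariance.** They are unchanged by Möbius maps and are interleaved under quasi-Möbius maps, for every finite point cloud (Theorem 4). Hence one sample size works for all deformations of a given distortion (Corollary 1). On a sphere, the exact symmetries of the barcode are precisely the Möbius maps, and its coarse symmetries are precisely the quasiconformal maps (Theorem 5).
3. **Optimality.** For doubling measures, the required sample size is governed by the resolution, as Hickok proposed (Corollary 2). No estimator improves on its order or on the order of the outlier fraction (Proposition 3).

The choice $k=\lceil 36\log N\rceil$ works for all of our examples once $N$ is large enough. As is usual for nonsmooth spaces, we recover the homology as the image of a map between two filtration levels. We do not claim a homotopy equivalence at a single level.

### 1.2 Related Work

Sampling relative to the local feature size goes back to Amenta and Bern [1]. Chazal and Lieutier [7] and Cavanna and Sheehy [4] reconstruct topology from such samples when an approximation of the scale is supplied. Dey, Dong, and Wang [10] remove that input for smooth submanifolds of known dimension. Their theorem is the closest to our convergence result. It needs no condition on the sample other than adaptive density, but it uses normal spaces and does not cover singularities or outliers. Like these authors, we use a slowly varying scale function in the proof.

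Other density-adapted constructions include the continuous $k$-nearest neighbor graph [3], the Fermat distance [11], and the scale-invariant filtration of Siu et al. [22]. The distance to a measure [5] and degree-Čech complexes [16] handle outliers, with guarantees at a global length scale. To our knowledge, no earlier filtration that is computed from data has been proved both consistent and Möbius-invariant, or to have a sample complexity that is uniform under quasiconformal deformations.

We borrow several ideas. Deforming a metric by a doubling measure is due to David and Semmes [9]. Our dissimilarity is modeled on Seittenranta's metric [20], with order statistics over the data in place of a supremum over boundary points. Counting common witnesses appears in shared-neighbor clustering [15] and in the Dowker complexes of Hellmer and Spaliński [13]. The extension over skeleta in Lemma 3 is a classical argument of controlled topology [19, 21].

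### 1.3 Organization

Section 2 contains background, and Section 3 defines the complexes. We prove convergence in Section 4 and invariance in Section 5. Section 6 discusses implementation and stability. In Section 7, we verify our hypotheses for several classes of spaces and prove lower bounds. We conclude in Section 8.

## 2 Background

Throughout, $(E,d)$ is a metric space, $B(x,r)$ is a closed ball, and $M\subseteq E$ is compact. A *point cloud* is a set $X\subseteq E$ of $N\ge4k$ distinct points. For $z\in X$, we write $r_z$ for the distance from $z$ to its $k$th nearest neighbor in $X\setminus\{z\}$.

### 2.1 Filtered Complexes and Persistence Modules

A *filtered complex* is an increasing family $\{\mathcal K_s\}_{s\ge0}$ of finite simplicial complexes. Over a field, its homology in degree $q$ decomposes into intervals, which are called *bars* [6]. The rank of $H_q(\mathcal K_s)\to H_q(\mathcal K_{s'})$ is the number of bars that contain $[s,s']$.

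Let $\theta$ be a homeomorphism of $[0,\infty)$ with $\theta(s)\ge s$. Persistence modules $V$ and $V'$ are *$\theta$-interleaved* if there are natural maps $V_s\to V'_{\theta(s)}$ and $V'_s\to V_{\theta(s)}$ whose composites are the structure maps.

### 2.2 Möbius Geometry

For $u\ne z$ and $w\ne y$, the *cross-ratio* is
$$[z,y,u,w]:=\frac{d(z,y)\,d(u,w)}{d(z,u)\,d(y,w)}.$$
A bijection is *Möbius* if it preserves cross-ratios. Similarities, inversions, and stereographic projection are examples.

A bijection $F$ is *$\eta$-quasi-Möbius*, where $\eta$ is a homeomorphism of $[0,\infty)$, if
$$[Fz,Fy,Fu,Fw]\le\eta([z,y,u,w])$$
whenever these are defined. Its inverse is then $\eta'$-quasi-Möbius with $\eta'(s)=1/\eta^{-1}(1/s)$.

We give $\mathbb S^m=\mathbb R^m\cup\{\infty\}$ the chordal metric. A homeomorphism $F$ of $\mathbb S^m$ that fixes $\infty$ is *quasiconformal* if
$$\limsup_{r\to0}\frac{\max_{|y-x|=r}|Fy-Fx|}{\min_{|y-x|=r}|Fy-Fx|}$$
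is bounded on $\mathbb R^m$. A general homeomorphism is quasiconformal if it is the composite of such a map with a Möbius map.

**Theorem 1** (see [12, 23]). *For $m\ge2$, a quasiconformal homeomorphism of $\mathbb S^m$ is $\eta$-quasi-Möbius, where $\eta$ depends only on $m$ and the bound above.*

### 2.3 Local Contractibility and Mass Radii

**Definition 1.** Let $L\ge1$ and $z\in E$. The *contractibility radius* $\sigma_L(z)$ is the supremum of the $R$ such that the inclusion
$$M\cap B(y,r)\hookrightarrow M\cap B(y,Lr)$$
is null-homotopic for all $y\in M$ and $r>0$ with $d(z,y)+r\le R$. The space $M$ is *linearly locally contractible* if $\inf_M\sigma_L>0$ for some $L$.

Note that $\sigma_L(z')\ge\sigma_L(z)-d(z,z')$. For a smooth closed submanifold of $\mathbb R^m$, composing a linear contraction with the nearest-point projection shows that $\sigma_2$ is at least the local feature size. The same argument with a Lipschitz neighborhood retraction shows that finite polyhedra are linearly locally contractible.

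Let $\mu$ be a nonatomic Borel probability measure on $M$. As in [5], the *mass radius* is
$$h_t(z):=\inf\{r\mid\mu(B(z,r))\ge t\}.$$
It is positive and $1$-Lipschitz. The closed ball of this radius has mass at least $t$, and the open ball has mass at most $t$.

## 3 Our Family of Cross-Ratio Filtered Complexes

We write $\max^{(k)}$ for the $k$th largest entry of a list. The median of a list of even length is the larger of its two middle entries.

**Definition 2.** For distinct $z,y\in X$, set
$$\delta(z,y):=\operatorname*{median}_{w\in X\setminus\{y,z\}}\ \ \max\nolimits^{(k)}_{u\in X\setminus\{z\}}\ [z,y,u,w],$$
and set $\delta(z,z):=0$. A point $z\in X$ is a *witness* of a set $\tau\subseteq X$ at level $s$ if $\delta(z,x)\le s$ for all $x\in\tau$.

To interpret the formula, send $w$ to infinity by an inversion. The inner expression becomes $d(z,y)/r_z$. Thus $\delta$ measures distance in units of the local sample spacing, as seen from a typical data point.

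**Definition 3.** The *cross-ratio Čech complex* at level $s$ consists of the nonempty subsets of $X$ that have at least $2k$ witnesses at level $s$. The *cross-ratio Vietoris–Rips complex* at level $s$ consists of the nonempty subsets all of whose vertices and edges have at least $2k$ witnesses at level $s$.

The two complexes have the same $1$-skeleton. All of our results hold for both, and we write $\mathcal K(X)_s$, or simply $\mathcal K_s$, for either one.

## 4 Convergence Properties

Fix $k$ and $N$, and let $t:=k/N$. A gap in the data that is much wider than the spacing of all the points around it looks like a true hole. Our hypothesis on $\mu$ excludes such gaps.

**Definition 4.** Let $A\ge1$. The measure $\mu$ is *$A$-spread at mass $t$* if
$$\mu\{z\in M\mid d(y,z)\le A\,h_{t/4}(z)\}\ge12t\qquad\text{for all }y\in M.$$
The *scale range* is
$$b(t):=\frac12\inf_{z\in M}\frac{\min\{\sigma_L(z),\,h_{1/8}(z)\}}{h_{4t}(z)}.$$

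**Definition 5.** Let $x_1,\dots,x_N$ be drawn independently from $\mu$. A *corrupted sample* is any point cloud that is obtained by moving each $x_i$ a distance of at most $h_{t/4}(x_i)/10$ and then replacing at most $k/4$ of the points by arbitrary points of $E$.

Fix an integer $n\ge1$, which bounds the degrees that we study. Let $\Phi$ denote either $H_q(\,\cdot\,;G)$, for $q<n$ and an abelian group $G$, or the set of homotopy classes of maps from a fixed finite polyhedron of dimension less than $n$.

**Theorem 2.** *Let $C:=3600A^2(6L)^n$. Suppose that $\mu$ is $A$-spread at mass $t=k/N$ and that $b:=b(t)\ge C^3$. With probability at least $1-4Ne^{-k/12}$, the following statements hold for every corrupted sample.*

1. *There is a continuous map $\psi:M\to\mathcal K_C$ such that, whenever $s\ge C$ and $Cs\le s'\le b/C$, it induces a bijection from $\Phi(M)$ onto the image of $\Phi(\mathcal K_s)\to\Phi(\mathcal K_{s'})$.*
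2. *Over any field and in each degree $q<n$, exactly $\dim H_q(M)$ bars contain $[C,b/C]$. Every other bar meets $[0,b/C]$, if at all, in an interval whose endpoints have ratio at most $8C^2$.*

*Proof.* By Lemma 4 below, with the stated probability every corrupted sample is a $(6A,b)$-sample in the sense of Definition 6. Theorem 3 then gives both statements. ∎

The bijections in the first statement are natural in the polyhedron. The filtration therefore determines the homotopy type of $M$ among polyhedra of dimension less than $n$.

### 4.1 A Deterministic Sampling Condition

**Definition 6.** A point cloud $X$ is an *$(a,b)$-sample* of $M$ if there is a set $Z\subseteq X$ with $|X\setminus Z|<k$ such that:

- (S1) $d(z,M)\le r_z/2$ for all $z\in Z$.
- (S2) Each point of $M$ lies in $B(z,ar_z)$ for at least $2k$ points $z\in Z$.
- (S3) For all $z\in Z$, we have $br_z<\sigma_L(z)$, and $B(z,br_z)$ contains fewer than $N/2$ points of $X$.

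**Theorem 3.** *Let $a\ge6$, $C:=100a^2(6L)^n$, and $b\ge C^3$. Both conclusions of Theorem 2 hold for every $(a,b)$-sample of $M$.*

We keep these hypotheses for the rest of this subsection. The proof follows three lemmas.

**Lemma 1.** *Let $z\in Z$ and $y\in X$. If $d(z,y)\le sr_z$ with $s\le b/2$, then $\delta(z,y)\le3s$. If $\delta(z,y)\le s<b/4$, then $d(z,y)\le4sr_z$.*

*Proof.* We can assume that $y\ne z$. Write $r=r_z$ and $D=d(z,y)$. By (S3), more than half of the points $w\in X\setminus\{y,z\}$ satisfy $W:=d(z,w)>br$. A bound that holds for all such $w$ therefore holds for the median.

Suppose that $D\le br/2$, so that $d(y,w)\ge W/2$. All but at most $k-1$ of the points $u\neq z$ satisfy $d(z,u)\ge r$. For these points,
$$[z,y,u,w]\le\frac{2D\,(d(z,u)+W)}{d(z,u)\,W}\le\frac{3D}{r}.$$
This proves the first statement.

At least $k$ points $u\ne z$ satisfy $d(z,u)\le r\le W/2$. For these points, and for any value of $D$,
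$$[z,y,u,w]\ge\frac{D\,W/2}{r\,(D+W)}\ge\frac{\min\{D,br\}}{4r}.$$
If $\delta(z,y)\le s<b/4$, then the minimum must be $D$. This proves the second statement. ∎

The next lemma removes the outliers and the multiplicities from the problem.

**Lemma 2.**

1. *If $s<b/4$, then each vertex and each edge of $\mathcal K_s$ lies in $B(z,4sr_z)$ for at least $k+1$ points $z\in Z$. Moreover, $\mathcal K_s$ is empty for $s<1/8$.*
2. *If $z\in Z$ and $1\le T\le b/(14a)$, then every nonempty subset of $X\cap B(z,Tr_z)$ is a simplex of $\mathcal K_{21aT}$.*

*Proof.* (1) At least $k+1$ of the $2k$ witnesses belong to $Z$, so Lemma 1 gives the first claim. Among these witnesses, choose $z$ with the largest $r_z$. The other $k$ lie within distance $8sr_z$ of $z$. Hence $r_z\le8sr_z$, and $s\ge1/8$.

(2) By (S1), there is a $y\in M$ with $d(y,z)\le r_z/2$. Let $z'$ be one of the $2k$ points that (S2) provides for $y$. The ball $B(z',r_{z'})$ contains at least $k+1$ points of $X$, so
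$$r_z\le d(z,z')+r_{z'}\le r_z/2+(a+1)r_{z'}.$$
It follows that $r_z\le4ar_{z'}$ and $d(z,z')\le3ar_{z'}$. Therefore $B(z,Tr_z)\subseteq B(z',7aTr_{z'})$. By Lemma 1, each such $z'$ witnesses the subset at level $21aT$. ∎

We now define $\psi$. By (S2), the open sets $\{y\in M\mid d(y,z)<2ar_z\}$, for $z\in Z$, cover $M$. Choose a subordinate partition of unity $\{\psi_z\}$ and set $\psi(y):=\sum_z\psi_z(y)\,z$.

The *support* of a point of a simplicial complex is the set of vertices at which its barycentric coordinates are positive. If $z$ has the largest $r_z$ in the support of $\psi(y)$, then that support lies in $B(z,4ar_z)$. By Lemma 2, $\psi$ maps $M$ into $\mathcal K_{84a^2}\subseteq\mathcal K_C$.

**Lemma 3.** *Let $C\le s\le b/C$. Let $(Q,P)$ be a pair of finite polyhedra with $\dim Q\le n$. Suppose that $v:P\to M$ and $\xi:Q\to\mathcal K_s$ are continuous and that $\xi|_P=\psi\circ v$. Then $v$ extends to a map $\bar v:Q\to M$ such that $\psi\circ\bar v$ is homotopic to $\xi$ in $\mathcal K_{Cs}$.*

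*Proof.* Neighboring balls can have very different radii, so we first replace the radii by a slowly varying scale. Set
$$\epsilon:=\tfrac14(6L)^{-n},\qquad T:=5s(1+1/\epsilon),\qquad \phi(x):=\max_{z\in Z}\big(Tr_z-d(x,z)\big).$$
The function $\phi$ is $1$-Lipschitz on $E$, and $21aT\le525a(6L)^ns\le Cs\le b$. By the choice of $T$, for $z\in Z$,
$$d(x,z)\le5sr_z\quad\Longrightarrow\quad5sr_z\le\epsilon\phi(x).\tag{1}$$
We use three facts.

- (i) Let $x$ be a vertex of $\mathcal K_s$. Then $\phi(x)>0$ and $d(x,M)\le\epsilon\phi(x)$, and every neighbor of $x$ is within $2\epsilon\phi(x)$ of $x$. This follows from Lemma 2(1), (S1), and (1).
- (ii) If $z$ is in the support of $\psi(y)$, then $d(y,z)\le\epsilon\min\{\phi(y),\phi(z)\}$. This follows from $d(y,z)\le2ar_z\le5sr_z$ by applying (1) at $y$ and at $z$.
- (iii) If $\phi(x)>0$, then every nonempty subset of $X\cap B(x,\phi(x))$ is a simplex of $\mathcal K_{Cs}$. If also $x\in M$ and $r\le\phi(x)$, then $M\cap B(x,r)$ contracts in $M\cap B(x,Lr)$. Indeed, the maximizing $z$ satisfies $d(x,z)+\phi(x)=Tr_z$, so Lemma 2(2) and (S3) apply.

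Triangulate $(Q,P)$ so finely that $\xi$ maps each closed simplex $\Delta$ into the open star of some vertex $x_\Delta$. Thus $x_\Delta$ lies in the support of $\xi(p)$ for all $p\in\Delta$. Write $e_\Delta:=\epsilon\phi(x_\Delta)$. If $\Delta'$ is a face of $\Delta$, then $x_{\Delta'}$ and $x_\Delta$ are equal or adjacent. By (i) and the Lipschitz bound,
$$d(x_{\Delta'},x_\Delta)\le2e_\Delta,\qquad e_{\Delta'}\le2e_\Delta.\tag{2}$$

We construct $\bar v$ by induction on $j=\dim\Delta$ so that
$$\bar v(\Delta)\subseteq B\big(x_\Delta,(6L)^je_\Delta\big).\tag{3}$$
If $\Delta\subseteq P$, then $\bar v=v$ satisfies (3) by (ii). Otherwise, use (i) to choose $y\in M$ with $d(y,x_\Delta)\le e_\Delta$. If $j=0$, send $\Delta$ to $y$. If $j\ge1$, then (2) and the induction hypothesis give
$$\bar v(\partial\Delta)\subseteq B(y,r),\qquad r:=5(6L)^{j-1}e_\Delta\le\tfrac14\phi(x_\Delta)\le\phi(y).$$
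By (iii), $\bar v$ extends over $\Delta$ with values in $M\cap B(y,Lr)$. This set is contained in the ball in (3).

Finally, let $p\in\Delta$. By (3), $\bar v(p)$ is within $\phi(x_\Delta)/4$ of $x_\Delta$. By (ii) and (i), respectively, the supports of $\psi(\bar v(p))$ and $\xi(p)$ both lie in $B(x_\Delta,\phi(x_\Delta))$. By (iii), their union is a simplex of $\mathcal K_{Cs}$. The straight-line homotopy from $\xi$ to $\psi\circ\bar v$ therefore stays in $\mathcal K_{Cs}$. ∎

*Proof of Theorem 3.* Because $\psi$ maps into $\mathcal K_s$, the image of $\Phi(M)$ in $\Phi(\mathcal K_{s'})$ is contained in the image of $\Phi(\mathcal K_s)$. Lemma 3 with $P=\emptyset$ gives the reverse inclusion. For homology, we take $Q$ to be the $q$-skeleton of $\mathcal K_s$.

For injectivity, we apply Lemma 3 at level $s'$. For homotopy classes of maps from $P_0$, we use the pair $(P_0\times[0,1],P_0\times\{0,1\})$. For homology, write a class as $v_*\gamma$, where $v:P\to M$ is a map from a finite polyhedron of dimension at most $q$. Suppose that $\psi_*v_*\gamma=0$ in $H_q(\mathcal K_{s'})$. Let $Q$ be the mapping cylinder of a simplicial approximation of $\psi\circ v$, regarded as a map into the $(q+1)$-skeleton of $\mathcal K_{s'}$. Then $\dim Q\le n$, the map $\psi\circ v$ extends over $Q$, and $\gamma$ vanishes in $H_q(Q)$. By Lemma 3, $v$ extends over $Q$, so $v_*\gamma=0$. This proves the first conclusion.

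Taking $s=C$ and $s'=b/C$ shows that exactly $\dim H_q(M)$ bars contain $[C,b/C]$. The same number of bars contain each subinterval $[s,Cs]$, so no other bar contains such a subinterval. Suppose that another bar meets $[0,b/C]$ in an interval with endpoints $\alpha\le\beta$. Then $\beta\le C\max\{\alpha,C\}$, and $\alpha\ge1/8$ by Lemma 2. Hence $\beta\le8C^2\alpha$. ∎

### 4.2 Random Samples

**Lemma 4.** *Suppose that $\mu$ is $A$-spread at mass $t=k/N$ and that $b:=b(t)\ge1$. With probability at least $1-4Ne^{-k/12}$, every corrupted sample is a $(6A,b)$-sample.*

*Proof.* Write $h:=h_{t/4}$. The inequality $b\ge1$ forces $4t<1/8$, so $k<N/32$.

We first reduce (S2) to finitely many events. For $y\in M$, let $S_y$ be the set in Definition 4. Let $m_y$ be a median of $Ah$ on $S_y$ with respect to $\mu$. The part of $S_y$ where $Ah\le m_y$ lies in $B(y,m_y)$, so this ball has mass at least $6t$. The part $S_y^+$ where $Ah\ge m_y$ also has mass at least $6t$.

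Choose points $y_1,y_2,\dots$ greedily so that the balls $B(y_j,m_{y_j})$ are disjoint, each time taking a radius that exceeds half of the supremum of the available radii. The process stops after at most $1/(6t)\le N$ steps. For each $y\in M$, the first chosen ball that meets $B(y,m_y)$ satisfies $m_y\le2m_{y_j}$. Thus $d(y,y_j)\le3m_{y_j}$, and
$$d(y,x)\le4Ah(x)\qquad\text{for all }x\in S^+_{y_j}.\tag{4}$$

Consider the following events, for all $i$ and $j$.

- (E1) At most $k/2$ other sample points are at distance less than $h(x_i)$ from $x_i$.
- (E2) At least $3k/2$ other sample points lie in $B(x_i,h_{4t}(x_i))$.
- (E3) At most $N/4$ other sample points are at distance less than $h_{1/8}(x_i)$ from $x_i$.
- (E4) At least $3k$ sample points lie in $S^+_{y_j}$.

Conditioning on $x_i$ in the first three cases, each count is binomial. The means are at most $k/4$, at least $3k$, at most $N/8$, and at least $6k$, respectively. By the Chernoff bounds, each event fails with probability at most $e^{-k/12}$. There are at most $4N$ events. Assume that all of them hold.

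Let $x_i'$ be the moved points, and let $Z$ consist of those that are not replaced. Because $h$ is $1$-Lipschitz,
$$|d(x_i',x_l')-d(x_i,x_l)|\le\tfrac15h(x_i)+\tfrac1{10}d(x_i,x_l).$$
Hence, for any $R\ge h(x_i)$, distances from $x_i$ that were at least $R$ remain at least $0.7R$, and those that were at most $R$ remain at most $1.3R$. At most $k/4$ points are replaced. For $z=x_i'\in Z$, (E1) and (E2) therefore give
$$0.7\,h(x_i)\le r_z\le1.3\,h_{4t}(x_i).\tag{5}$$

The lower bound in (5) gives (S1). With (4) and (E4), it also gives (S2) for $a=6A$, because $(4A+0.1)/0.7\le6A$.

The upper bound gives $br_z\le0.65\min\{\sigma_L(x_i),h_{1/8}(x_i)\}$. We have $\sigma_L(z)\ge\sigma_L(x_i)-h(x_i)/10\ge0.95\,\sigma_L(x_i)$. By (E3), the ball $B(z,br_z)$ contains at most $1+N/4+k/4<N/2$ points of $X$. This proves (S3). ∎

## 5 Möbius and Quasi-Möbius Invariance

**Theorem 4.** *Let $F:X\to X'$ be an $\eta$-quasi-Möbius bijection of point clouds, and let $\theta:=\max\{\eta,\eta',\mathrm{id}\}$. For all $s$,*
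$$F(\mathcal K(X)_s)\subseteq\mathcal K(X')_{\theta(s)}\qquad\text{and}\qquad F^{-1}(\mathcal K(X')_s)\subseteq\mathcal K(X)_{\theta(s)}.$$
*In particular, the persistent homologies are $\theta$-interleaved. If $F$ is Möbius, then the filtered complexes are isomorphic.*

*Proof.* Order statistics are monotone and commute with increasing functions. Hence $\delta(Fz,Fy)\le\eta(\delta(z,y))$, and a witness at level $s$ is sent to a witness at level $\theta(s)$. The same argument applies to $F^{-1}$. ∎

**Corollary 1.** *Suppose that $X$ satisfies the conclusions of Theorem 2, and let $X'$ be an $\eta$-quasi-Möbius image of $X$. Set $s_1:=\theta(C)$ and $s_2:=\theta(C\theta(s_1))$. If $s\ge s_2$ and $\theta(s)\le b/C$, then $\Phi(M)$ maps bijectively onto the image of $\Phi(\mathcal K(X')_{s_1})\to\Phi(\mathcal K(X')_s)$.*

*Proof.* Identify $X'$ with $X$, and write $\mathcal K'=\mathcal K(X')$. Theorem 4 gives
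$$\mathcal K_C\subseteq\mathcal K'_{s_1}\subseteq\mathcal K_{\theta(s_1)}\subseteq\mathcal K_{C\theta(s_1)}\subseteq\mathcal K'_s\subseteq\mathcal K_{\theta(s)}.$$
Every class from $\mathcal K'_{s_1}$ comes from $\Phi(M)$ by the time it reaches $\mathcal K_{C\theta(s_1)}$. The map from $\Phi(M)$ is still injective in $\mathcal K_{\theta(s)}$. ∎

These classes of maps cannot be enlarged for our complexes, even if one looks only at barcodes in degree $0$.

**Theorem 5.** *Fix $k$, and let $F$ be a homeomorphism of $\mathbb S^m$, where $m\ge2$.*

1. *The clouds $X$ and $F(X)$ have the same degree-$0$ barcode for all $X$ if and only if $F$ is Möbius.*
2. *There is a single $\theta$ for which their degree-$0$ persistence modules are $\theta$-interleaved for all $X$ if and only if $F$ is quasiconformal.*

*Proof.* Theorems 1 and 4 give both "if" statements. For the converses, we show that barcodes detect cross-ratios.

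Take distinct points $p_1,\dots,p_4$. Let $\Pi_{ij}:=d(p_i,p_j)\,d(p_{i'},p_{j'})$, where $\{i',j'\}$ is the complementary pair. These products take at most three values. Let $\Pi$ be the smallest, and let $\chi\ge1$ be the ratio of the middle value to $\Pi$. Form $X$ from four groups $G_i$ of $k$ points each, and let each $G_i$ shrink to $p_i$.

If $z$ and $y$ are in the same group, then $\delta(z,y)\to0$. Now let $z\in G_1$ and $y\in G_3$. The $k$th largest value of $[z,y,u,w]$ has the following limits:

| Location of $w$ | Number of choices | Limit |
|---|---|---|
| $G_1$ | $k-1$ | $1$ |
| $G_2$ | $k$ | $\max\{1,\Pi_{13}/\Pi_{14}\}$ |
| $G_4$ | $k$ | $\max\{1,\Pi_{13}/\Pi_{12}\}$ |
| $G_3$ | $k-1$ | $\infty$ |

The median is the $2k$th smallest entry, so $\delta(z,y)\to\Pi_{13}/\Pi$. The same computation applies to any two groups.

Relabel the points so that $\Pi_{12}\le\Pi_{13}\le\Pi_{14}$. In the limit, all vertices appear at level $1$, as do all edges within $G_1\cup G_2$ and within $G_3\cup G_4$. The first edge between these two sets appears at level $\chi$. The degree-$0$ barcode therefore converges to $\{[1,\infty),[1,\chi)\}$. The barcode of $F(X)$ has the analogous limit, with the ratio $\chi'$ of the points $Fp_i$.

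(1) If the barcodes agree, then $\chi'=\chi$ for all quadruples. Write $e(x,y):=d(Fx,Fy)/d(x,y)$. Letting $p_2\to p_1$ in the identity $\chi'=\chi$ shows that
$$\lambda(p_1):=\lim_{p_2\to p_1}e(p_1,p_2)=\frac{e(p_1,p_3)\,e(p_1,p_4)}{e(p_3,p_4)}.$$
Multiplying this by the formula with $p_1$ and $p_3$ exchanged gives $e(p_1,p_3)^2=\lambda(p_1)\lambda(p_3)$. Hence $F$ preserves cross-ratios.

(2) Suppose that $\chi=1$. Once the groups are small, $\mathcal K(X)_{\theta(2)}$ is connected. The interleaving shows that the degree-$0$ map for $F(X)$ from level $2$ to level $H:=\theta(\theta(2))$ has rank at most $1$. Thus $\chi'\le H$.

After composing with a Möbius map, we can assume that $F(\infty)=\infty$. For a quadruple $(x,y,y',\infty)$, the three products are proportional to the side lengths of the triangle $xyy'$. If $|y-x|=|y'-x|\le|y-y'|$, then $\chi=1$. The longest side of the image triangle is at most twice its middle side, so
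$$|Fy-Fx|\le2H\,|Fy'-Fx|.$$
Given any two points on a sphere centered at $x$, some third point of that sphere makes an angle of at least $\pi/2$ with both. Applying the inequality twice bounds the ratio in the definition of quasiconformality by $4H^2$. ∎

## 6 Implementation and Stability

For each pair $z\ne w$, compute $\kappa(z,w):=\max^{(k)}_{u\neq z}d(u,w)/d(z,u)$. Then
$$\delta(z,y)=d(z,y)\,\operatorname*{median}_{w}\frac{\kappa(z,w)}{d(y,w)}.$$
The edge $xy$, or the vertex $x$ if $y=x$, enters at the $2k$th smallest value of $\max\{\delta(z,x),\delta(z,y)\}$ over $z\in X$. With linear-time selection, this takes $O(N^3)$ time and $O(N^2)$ memory. The output is a weighted graph, and its clique filtration is the cross-ratio Vietoris–Rips complex.

A $\lambda$-bi-Lipschitz perturbation changes every cross-ratio by a factor of at most $\lambda^4$. By Theorem 4 and algebraic stability [6], it moves the barcode by at most $4\log\lambda$ in bottleneck distance on the scale $\log s$. No general-position assumption is needed.

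## 7 Examples and Lower Bounds

### 7.1 Spaces of Given Resolution

**Definition 7.** Let $0<\rho\le1/8$. The pair $(M,\mu)$ has *resolution $\rho$*, with constants $L$ and $\nu$, if for all $z\in M$:

- $\mu(B(z,\sigma_L(z)))\ge\rho$, and
- $\mu(B(z,2r))\le2^\nu\mu(B(z,r))$ whenever $\mu(B(z,r))<\rho$.

Every nonatomic doubling measure on a compact linearly locally contractible space has positive resolution. The two circles in the introduction have resolution $1/16$, with $L=1$ and $\nu=2$, whatever their radii are, provided that the gap between them exceeds both radii.

For another example, let $M$ be a smooth closed $p$-dimensional submanifold of $\mathbb R^m$ with local feature size $\mathrm{lfs}$. Suppose that its density satisfies $\rho_0\le f\cdot\mathrm{lfs}^p\le\Lambda\rho_0$. For $r\le\mathrm{lfs}(z)/4$, the set $M\cap B(z,r)$ has volume comparable to $r^p$, and $\mathrm{lfs}$ varies on it by a factor of at most $2$. Hence the resolution is $c_p\rho_0$, with constants that depend only on $p$ and $\Lambda$. For curves, $f\cdot\mathrm{lfs}$ is the quantity that Hickok uses to describe resolution. The reach plays no role.

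**Proposition 1.** *Suppose that $(M,\mu)$ has resolution $\rho$, and let $D:=2^\nu$. If $t\le\rho/(13D^4)$, then $\mu$ is $A$-spread at mass $t$, where $A$ depends only on $\nu$. Moreover, $b(t)\ge\frac18(\rho/4t)^{1/\nu}$.*

*Proof.* We have $\min\{\sigma_L,h_{1/8}\}\ge h_\rho$. Fix $z$, and let $j$ be the least integer with $2^{j-1}h_{4t}(z)\ge h_\rho(z)$. Doubling $j$ times from the radius $h_{4t}(z)/2$ gives $\rho\le4tD^j$. Since $h_\rho(z)>2^{j-2}h_{4t}(z)$, the bound on $b(t)$ follows.

Now fix $y\in M$ and let $r:=h_{12t}(y)$. Three doublings give $\mu(B(y,4r))\le12D^3t<\rho/D$. Let $z\in M\cap B(y,r)$. The ball $B(z,h_\rho(z)/2)$ has mass at least $\rho/D$, so it contains a point of $M$ outside $B(z,3r)$. Its radius is less than $\sigma_L(z)$, so that point is joined to $z$ by a path in $M$.

For each $u\le r$, there is therefore a point $x\in M$ with $d(z,x)=u/2$. We have
$$B(x,u/5)\subseteq B(z,u)\setminus B(z,u/4),\qquad B(z,u)\subseteq B(x,8u/5).$$
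The ball $B(x,4u/5)\subseteq B(y,4r)$ has mass less than $\rho$. Three doublings at $x$ then give
$$\mu(B(z,u/4))\le(1-D^{-3})\,\mu(B(z,u)).\tag{6}$$
Iterating (6) gives $\mu(B(z,r/A))<t/4$ for some $A=A(\nu)$. Thus $d(y,z)\le r\le Ah_{t/4}(z)$ for all $z$ in $M\cap B(y,r)$, which has mass at least $12t$. ∎

**Corollary 2.** *There are constants $c,s_1,s_2>0$, which depend only on $L$, $\nu$, $n$, and $\eta$, with the following property. Suppose that $(M,\mu)$ has resolution $\rho$ and that*
$$36\log N\le k\le c\rho N.$$
*With probability at least $1-4N^{-2}$, every $\eta$-quasi-Möbius image $X'$ of every corrupted sample satisfies*
$$\operatorname{im}\big(H_q(\mathcal K(X')_{s_1})\to H_q(\mathcal K(X')_{s_2})\big)\cong H_q(M)\qquad\text{for all }q<n.$$

*Proof.* By Proposition 1, we can choose $c$ so that $b(t)\ge C\theta(s_2)$. Apply Theorem 2 and Corollary 1. ∎

Thus $O(\rho^{-1}\log\rho^{-1})$ points suffice, and the choice $k=\lceil36\log N\rceil$ requires no knowledge of $\rho$. The largest admissible $k$ tolerates $\Omega(\rho N)$ outliers.

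### 7.2 Spaces of Varying Dimension

A mixture of measures of different dimensions is not doubling near the places where the dimensions meet. It can nevertheless be spread.

**Definition 8.** The pair $(M,\mu)$ is *piecewise doubling* if the following conditions hold.

- $M$ is a finite union of compact connected sets $M_i$, each with more than one point.
- Each $M_i$ is the support of a doubling measure $\mu_i\le\mu$.
- There is a $c\in(0,1]$ such that, for all $i$, all $y\in M_i$, and all $0<r\le c$, some $x\in M_i\cap B(y,r)$ satisfies $\mu=\mu_i$ on $B(x,cr)$.

For example, let $M\subset\mathbb R^m$ be a finite simplicial complex without isolated vertices. Suppose that on the interior of each maximal simplex, $\mu$ has a density that is bounded between positive constants. We allow any nonatomic measure on the other simplices. Take the $M_i$ to be the maximal simplices, and take $x$ on the segment from $y$ to the barycenter of $M_i$. The third condition holds because barycentric coordinates are Lipschitz on $M$. This example includes a curve that is attached to a surface, as well as a heavily sampled curve that lies inside a surface.

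**Proposition 2.** *Suppose that $M$ is linearly locally contractible and that $(M,\mu)$ is piecewise doubling. There are $A,c_0,\nu>0$ such that, for all small $t$, the measure $\mu$ is $A$-spread at mass $t$ and $b(t)\ge c_0t^{-1/\nu}$.*

*Proof.* Let $D=2^\nu$ be a doubling constant for all of the $\mu_i$. Small balls of radius $r$ that are centered in $M$ have mass at least a constant times $r^\nu$, so $h_{4t}=O(t^{1/\nu})$ uniformly. Both $\sigma_L$ and $h_{1/8}$ are bounded below on $M$. This gives the bound on $b(t)$.

By doubling, there is a $c_1>0$ such that $\mu_i(B(x,cr/2))\ge c_1\mu_i(B(y,r))$ for all $y\in M_i$ and $x\in M_i\cap B(y,r)$. Given $y\in M_i$, let $r$ be the least radius with $\mu_i(B(y,r))\ge12t/c_1$. This radius tends to $0$ with $t$, uniformly in $y$. Choose $x$ as in Definition 8.

The set $S:=M_i\cap B(x,cr/2)$ has mass at least $12t$ and lies in $B(y,2r)$. For $z\in S$, the measures $\mu$ and $\mu_i$ agree on $B(z,cr/2)$. This ball also lies in $B(y,2r)$, so its mass is at most $12D^2t/c_1$. Because $M_i$ is connected, the proof of (6) applies to $\mu_i$. Iterating it shows that $h_{t/4}(z)\ge2r/A$ for a constant $A$ that does not depend on $y$ or $t$. Hence $d(y,z)\le Ah_{t/4}(z)$ on $S$. ∎

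Take $k=\lceil36\log N\rceil$. By Theorem 2 and the Borel–Cantelli lemma, the following holds almost surely for all large $N$. The true classes are born at bounded levels and survive to a level of order $(N/\log N)^{1/\nu}$, and all other bars in this range have bounded ratio.

### 7.3 Lower Bounds

The first construction below follows Balakrishnan et al. [2]. We include it to check that it lies in our class.

**Proposition 3.** *Let $J\ge16$ be an integer and let $\rho:=1/(10J)$. Consider subsets of the plane that have resolution $\rho$, with $L=1$ and $\nu=2$. Every estimator of $\dim H_1(M)$ fails with probability at least $3/8$ on some such space if either:*

1. *$N\le\frac12(J-1)\log J$, or*
2. *an adversary can replace $40\rho N$ of the points.*

*Proof.* Let $M_0$ be a row of $J$ unit circles whose centers are $10$ apart. Let $M_i$ be $M_0$ without its $i$th circle. With their uniform measures $\mu_i$, all of these spaces have resolution $\rho$.

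(1) Let $U$ be the number of circles that contain no sample point. The likelihood ratio of $J^{-1}\sum_{i\ge1}\mu_i^{\otimes N}$ to $\mu_0^{\otimes N}$ is $U/\mathbb EU$. The events that different circles are empty are negatively correlated, so $\operatorname{Var}U\le\mathbb EU$. Also, $\mathbb EU=J(1-1/J)^N\ge\sqrt J$. The total variation distance is therefore at most $\frac12J^{-1/4}\le\frac14$, and the two error probabilities sum to at least $3/4$.

(2) Replacing the points on the first circle by fresh draws from $\mu_1$ turns a sample from $\mu_0$ into a sample from $\mu_1$. By Markov's inequality, this takes at most $4N/J=40\rho N$ replacements with probability at least $3/4$. Again the two error probabilities sum to at least $3/4$. ∎

Some hypothesis on the measure, such as Definition 4, is also unavoidable. This follows from a category argument in the style of Le Cam and Schwartz [17].

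**Proposition 4.** *No estimator of $\dim H_1(\operatorname{supp}\mu)$ is consistent for all densities on the unit circle whose support is the circle or an arc.*

*Proof.* The densities form a complete metric space in $L^1$, and those with full support form a dense $G_\delta$. Let $\mathcal F_j$ be the set of densities for which the estimator returns $1$ with probability at least $2/3$ for all $N\ge j$. Each $\mathcal F_j$ is closed. If the estimator is consistent, then these sets cover the dense $G_\delta$, so one of them has an interior point. Densities whose support is an arc are dense, so this $\mathcal F_j$ contains one of them. The estimator is not consistent for that density. ∎

## 8 Conclusions and Discussion

We constructed filtered complexes that achieve, from the data alone, the two aims of density scaling. They are invariant under the conformal group of the ambient space, and they recover a space as soon as each of its features carries enough points. Neither smoothness nor constant dimension is needed. The guarantee is uniform under quasi-Möbius deformations, and on a sphere these are exactly the deformations that distort the barcodes in a controlled way.

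Several questions remain. We have not optimized our constants or tested the complexes numerically, and the constants are probably far too pessimistic for practice. One would like to know whether their exponential dependence on the homological degree is necessary, and whether the cubic running time can be reduced by subsampling the points $w$. Finally, spaces with cusps need not be linearly locally contractible. It would be interesting to find a scale-free guarantee that includes them.
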